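# The Price of Having No Buffer: Optimal One-Pass Classification of Bursty Imbalanced Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

In many imbalanced data streams the classes arrive in bursts. Gradient reweighting methods aim to learn such streams in one pass without a data buffer. This paper determines when that is possible. Consider standardized features in $\mathbb R^d$ that are linearly separable with margin $\gamma$, and a stream made of $K$ long single-class bursts. For streams of length up to $d^{1+\alpha}$, with $\alpha$ a small constant, the minimax balanced error is $\Theta(\min\{1,(\gamma K)^{-2}\})$ for every memory size from about $dK$ bits to nearly $d^2$ bits. A parameter-free, accelerated form of gradient harmonization attains this rate. The matching lower bound is unconditional. It allows unlimited computation and an arbitrary, possibly nonlinear, output classifier. With fewer than $c/\gamma$ bursts, every such learner has worst-case balanced error at least $49\%$, even when the same data can be learned to $1\%$ error by reordering or buffering them. Both bounds extend to arbitrary label sequences.

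## 1 Introduction

Rare events tend to cluster in time. A machine runs normally for weeks and then produces a batch of faulty readings, and network attacks come in waves. A learner that monitors such a source sees one class for a long period and then the other. It must still produce a classifier that is accurate on both.

Resampling methods often keep old instances in a buffer and mix them with new ones. Reweighting methods avoid the buffer by changing the size of each update. The Online Harmonizing Gradient Descent (OHGD) of [Zhou *et al.*, 2023] equalizes the gradient mass contributed by the two classes. It uses no buffer, cost parameters or prior knowledge, and is also proposed for imbalance ratios that shift over time.

The analysis of OHGD concerns cumulative loss. On a bursty stream, cumulative loss can be small for a learner that simply follows the label of the current burst. The underlying question therefore remains: *when can a learner without a buffer classify both classes well?*

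This paper shows that the answer depends on how often the classes alternate. For $K$ long bursts and margin $\gamma$, the best possible balanced error is

$$\Theta\big(\min\{1,(\gamma K)^{-2}\}\big),\tag{1}$$

in the range of stream lengths and memory sizes given in Corollary 1. The contributions are as follows.

- *Motivation.* We measure a label sequence by the number of times it supplies about $d$ instances of each class.
- *Method.* Harmonizing the two class gradients within each alternation, with momentum between alternations, attains Eq. 1 using a constant number of vectors (Theorem 1).
- *Theoretical limit.* No learner with substantially less than $d^2$ bits does better, whatever its update rule and output classifier (Theorem 2). This is the main result.
- *Consequences.* Order $1/\gamma$ alternations are necessary and sufficient for beating $49\%$ error. A buffer cannot improve the rate until it holds nearly $d$ instances.

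Section 2 reviews earlier work. Section 3 gives the model, the algorithm and the proofs. Section 4 derives Eq. 1 and discusses its scope, and Section 5 concludes.

## 2 Related Work

This section reviews the closest results and the sources of our tools.

### 2.1 Online Learning with Limited Memory

Quadratic memory lower bounds are known for parity learning [Raz, 2016] and high-accuracy regression [Sharan *et al.*, 2019]. The closest classification result is [Dagan *et al.*, 2019]. It shows that $\Omega(d^2)$ bits are needed in one pass to output a *hyperplane* with small constant *training* error, at a margin corresponding to constant $\gamma$ in our scaling. Its proof uses a single message between two halves of the stream, and its authors ask about statistical settings. Theorem 2 concerns population error, covers every classifier, reaches chance level, and gives the optimal dependence on the number of alternations. The bounds of [Brown *et al.*, 2022] also cover general classifiers, but for linear classification they are of the order of the number of features.

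Our hard distributions hide directions by matching Gaussian moments, an idea taken from [Diakonikolas *et al.*, 2017]. Memory lower bounds for such hidden structure appear in [Dudeja and Hsu, 2024] for weak signals, and in [Garg *et al.*, 2026] and [arXiv:2612.42591] for detection. The last gives superlinear bounds at constant signal strength. Lemma 4 below is related to these results. It differs in bounding the *increase* of information from an arbitrary spread-out posterior. We need this because our learner does find the hidden directions, one after another.

The proof of Lemma 4 uses the pinning argument of [Montanari, 2008] and [Raghavendra and Tan, 2012]. Independent copies drawn from a posterior are a standard device from statistical physics.

### 2.2 Learning with Imbalanced and Ordered Data

Methods for imbalanced streams include online resampling [Wang and Pineau, 2016] and gradient harmonization [Zhou *et al.*, 2023; Zhou *et al.*, 2025].

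For data arriving in $K$ cycles, [Eichner *et al.*, 2019] prove lower bounds of order $1/K$ for Lipschitz convex objectives and $1/K^2$ for smooth ones. They use a chain whose links alternate between two sources, following [Arjevani and Shamir, 2015], and we borrow this layout. Those bounds concern optimization with restricted access to a convex function. They do not apply to a learner that sees whole feature vectors and may output any classifier.

Our upper bound adapts known techniques: acceleration [Nesterov, 1983], its use for margin learning [Long and Servedio, 2013], and its minibatch analysis at zero optimal loss [Cotter *et al.*, 2011; Woodworth and Srebro, 2021].

## 3 Methodology

This section fixes the model, presents the algorithm, and proves the two bounds. Logarithms are natural.

### 3.1 Problem Formulation

**Assumption 1.** *The label sequence $y\in\{-1,+1\}^T$ is arbitrary and fixed. The instances $x_t\in\mathbb R^d$ are independent, with $x_t\sim P_{y_t}$.*

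**Assumption 2.** *Under both $P_+$ and $P_-$, we have $\|x\|^2\le d$ almost surely and $\mathbb E\,xx^\top\preceq I$. For some unit vector $w^*$, we have $\pm\langle w^*,x\rangle\ge\gamma$ almost surely under $P_\pm$, where $0<\gamma\le1/2$.*

This is the scaling of whitened features. Dividing by $\sqrt d$ gives instances of norm at most one and margin $\gamma/\sqrt d$. The *balanced error* of a classifier $\hat y$ is

$$\operatorname{err}(\hat y)=\tfrac12P_+(\hat y(x)=-1)+\tfrac12P_-(\hat y(x)=+1).$$

**Definition 1.** *An $S$-bit learner keeps a state in $\{0,1\}^S$. Each new state is a measurable function of the previous state and the current instance. The output is any classifier determined by the final state. All these maps may depend on $t$, $y$, $\gamma$ and a random seed, at no memory cost. We write $\operatorname{Err}_S(y,\gamma)$ for the infimum over these learners of the supremum of $\mathbb E\operatorname{err}(\hat y)$ over all pairs satisfying Assumption 2.*

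The state includes any buffer. Thus Definition 1 covers finite-precision implementations of reweighting, resampling, sketching and ensemble methods.

**Definition 2.** *The alternation number $A_m(y)$ is the largest number of disjoint time intervals that each contain at least $m$ instances of each class.*

### 3.2 Accelerated Harmonized Gradient Descent

We use the squared hinge loss $\mathcal L(w|x,y)=\frac12(1-y\langle w,x\rangle)_+^2$. Its gradient is the hinge gradient multiplied by the hinge loss, which is also the update direction of OHGD. Algorithm 1 holds its query point fixed until both classes have contributed, and then gives them equal weight.

**Algorithm 1** Accelerated Harmonized Gradient Descent.

Initialize $w_0=z_0=0$. For rounds $r=1,2,\dots$:

1. Set $p_r=\big((r-1)^2w_{r-1}+4r\,z_{r-1}\big)/(r+1)^2$.
2. Read the stream until $dr$ instances of each class have arrived in this round. Accumulate the average $g_r^\pm$ of $\nabla\mathcal L(p_r|x,\pm1)$ over the first $dr$ instances of class $\pm1$.
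3. Set $g_r=\frac12(g_r^++g_r^-)$, $\;w_r=p_r-g_r$, and $z_r=z_{r-1}-\frac r4g_r$.

At any time, predict with $\operatorname{sign}\langle w_r,x\rangle$, where $r$ is the last completed round.

**Remarks.** The algorithm stores no instances and takes $O(d)$ operations per instance. It does not use $\gamma$, $T$, the imbalance ratio or future labels.

### 3.3 Theoretical Justification

**Theorem 1.** *If $A_{dR}(y)\ge R$ for an integer $R\ge1$, then Algorithm 1 satisfies*

$$\mathbb E\operatorname{err}\le\frac{16}{(\gamma R)^2}.$$

*An implementation with $O(dR\log(2dR))$ bits has expected error at most $64/(\gamma R)^2$.*

*Proof.* By induction, round $r\le R$ ends no later than the $r$-th interval in Definition 2. Round boundaries depend only on the labels, so the instances used in round $r$ are independent of $p_r$.

Let $F$ be the average of the two class-conditional expected losses. It is convex, and it is $1$-smooth because $\mathbb E\,xx^\top\preceq I$. The balanced error of $w$ is at most $2F(w)$, and $F(\bar w)=0$ for $\bar w=w^*/\gamma$.

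Condition on the earlier rounds and write $\nabla=\nabla F(p_r)$ and $\lambda_r=r/4$. The vector $g_r$ has mean $\nabla$. Since $\|\nabla\mathcal L\|^2\le2d\mathcal L$, its variance $\mathsf v=\mathbb E\|g_r-\nabla\|^2$ is at most $F(p_r)/r$. Smoothness and expansion of the square give

$$\mathbb EF(w_r)\le F(p_r)-\tfrac12\|\nabla\|^2+\tfrac12\mathsf v,$$

$$\tfrac12\mathbb E\|z_r-\bar w\|^2=\tfrac12\|z_{r-1}-\bar w\|^2-\lambda_r\langle\nabla,z_{r-1}-\bar w\rangle+\tfrac12\lambda_r^2(\|\nabla\|^2+\mathsf v).$$

Step 1 says that $\lambda_r(z_{r-1}-p_r)=\lambda_{r-1}^2(p_r-w_{r-1})$. By convexity,

$$\lambda_r\langle\nabla,z_{r-1}-\bar w\rangle\ge(\lambda_{r-1}^2+\lambda_r)F(p_r)-\lambda_{r-1}^2F(w_{r-1}).$$

Hence $\Phi_r=\lambda_r^2F(w_r)+\frac12\|z_r-\bar w\|^2$ satisfies

$$\mathbb E\Phi_r-\Phi_{r-1}\le\Big(\lambda_r^2-\lambda_{r-1}^2-\lambda_r+\frac{\lambda_r^2}{r}\Big)F(p_r)=-\frac{r+1}{16}F(p_r)\le0.$$

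As $\Phi_0=1/(2\gamma^2)$, we get $\mathbb EF(w_r)\le8/(\gamma r)^2$ for every $r$. This proves the first claim.

For the second, stop after round $R$. Each loss gradient is $d$-Lipschitz in $w$ and has norm at most $\sqrt d$ at $0$. So all magnitudes, and the amplification of all rounding errors, are at most $(2dR)^{O(R)}$. Using $O(R\log(2dR))$ bits per coordinate therefore changes $w_R$ by at most $1/(2\sqrt d)$. If the rounded vector misclassifies an instance, then $\mathcal L(w_R|x,y)\ge1/8$. Its error is thus at most $8F(w_R)$. □

### 3.4 The Matching Lower Bound

The hard distributions contain a chain of hidden directions $v_1,\dots,v_L$, attached to a known coordinate numbered $0$. The positive class links positions $(1,2),(3,4),\dots$, and the negative class links $(0,1),(2,3),\dots$. We show that a learner with small memory gains little information from links whose two ends are both unknown. Each burst then exposes at most one new direction, and the classes look alike until the last one is exposed.

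**The construction.** Fix an even $L\ge2$ and a block dimension $k$. Put

$$\eta=\frac1{100L^{3/2}},\qquad\sigma=\frac\eta{50},\qquad B=1000L^2,\qquad\theta_j=(-1)^j(2L-j)\eta\quad(0\le j\le L).$$

Below, $C$ denotes a positive quantity at most $L^c$ for an absolute constant $c$. It may change from line to line.

For $a\ne0$, let $Z(a)$ equal $a$ with probability $1/(1+a^2)$ and $-1/a$ otherwise. It has mean $0$ and variance $1$. Moreover, $Z(a)\ge a$ if $a<0$, and $Z(a)\le a$ if $a>0$. A *link at $j$* is the random pair

$$(\zeta_j,\zeta_{j+1})=\Big(\frac{Z+Z'}{\sqrt2},\frac{Z-Z'}{\sqrt2}\Big),\qquad Z\sim Z\Big(\frac{\theta_j+\theta_{j+1}}{\sqrt2}\Big),\quad Z'\sim Z\Big(\frac{\theta_j-\theta_{j+1}}{\sqrt2}\Big),$$

with $Z,Z'$ independent. Build $\zeta=(\zeta_0,\dots,\zeta_L)$ from independent parts:

- For the positive class, take $\zeta_0=\theta_0$ and links at $1,3,\dots,L-1$.
- For the negative class, take links at $0,2,\dots,L-2$ and $\zeta_L\sim Z(\eta)$.

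Set $\xi=\sqrt{1-\sigma^2}\,\zeta+\sigma u$, where $u$ is independent and uniform on $[-\sqrt3,\sqrt3]^{L+1}$.

Let $\mathcal V=\{\pm k^{-1/2}\}^k$. Given $v_1,\dots,v_L\in\mathcal V$, a *base instance* in $\mathbb R^{1+Lk}$ has blocks

$$x^{(0)}=\xi_0-\tfrac54L\eta\sqrt{1-\sigma^2},\qquad x^{(j)}=\xi_jv_j+(I-v_jv_j^\top)g_j\quad(1\le j\le L),\tag{2}$$

where the $g_j\sim N(0,I_k)$ are independent.

Call a law $\nu$ on $\mathbb R^q$, $q\le L$, *tame* if it is supported in the ball of radius $B$ and its density $\Lambda$ relative to $N(0,I_q)$ is at most $e^{B^2}$. Call it *matched* if it also has mean $0$ and covariance $I$.

**Lemma 1.** *The base distributions have the following properties.*

*(a) Both satisfy $\mathbb E\,xx^\top\preceq2I$, and they are separable with margin $1/(800L)$.*

*(b) Except with probability $6\cdot10^{-4}$, $\zeta$ equals $(\theta_0,\dots,\theta_{L-1},\theta_L)$ for the positive class and $(\theta_0,\dots,\theta_{L-1},\eta)$ for the negative class.*

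*(c) For $0\le j<L$, the law of $\xi_{>j}$ given $\xi_{\le j}$, or given $\zeta$, is tame. If $j$ is even and the class is positive, or $j$ is odd and the class is negative, then $\xi_{>j}$ is independent of $\xi_{\le j}$ and its law is matched.*

*Proof.* (a) Each link has mean $0$ and covariance $I_2$. So $x$ has covariance at most $I$, and its mean has norm at most $2L\eta\le1$.

We have $\theta_j+\theta_{j+1}=(-1)^j\eta$. The two entries of a link therefore sum to at least $-\eta$ for odd $j$, and to at most $\eta$ for even $j$. Thus $\sum_j\zeta_j\ge\frac32L\eta$ for positives, while $\sum_j\zeta_j\le(\frac L2+1)\eta\le L\eta$ for negatives. For an instance with label $y$,

$$y\,\langle(1,v_1,\dots,v_L),x\rangle\ge\tfrac14L\eta\sqrt{1-\sigma^2}-\sqrt3\,\sigma(L+1)\ge L\eta/6.$$

Dividing by $\sqrt{L+1}$ gives the margin.

(b) A link at $j$ differs from $(\theta_j,\theta_{j+1})$ with probability at most $\theta_j^2+\theta_{j+1}^2$. The total for either class is at most $\|\theta\|^2\le6L^3\eta^2=6\cdot10^{-4}$.

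(c) Each $|\zeta_j|\le2/\eta$, so $\|\xi\|\le B/2$. Each conditional law is a mixture of uniform laws on cubes of side $2\sqrt3\sigma$. Hence $\log\Lambda\le B^2/2+L\log(1/\sigma)\le B^2$. Under the parity condition, no link joins positions $j$ and $j+1$, which gives the last claim. □

The next lemma shows how matched moments suppress the effect of partial knowledge of a direction. For $h\in\mathbb R^q$ and $r\in[0,1]^q$, define

$$G(h,r)=\mathbb E\,\Lambda\Big(\big(h_j+\sqrt{1-r_j^2}\,\omega_j\big)_{j\le q}\Big),\qquad\omega\sim N(0,I_q).$$

**Lemma 2.** *Let $s=\|h\|+\|r\|$. If $\nu$ is tame, then $\log G\le C\min\{1,s\}$. If $\nu$ is matched, then $\log G\le C\min\{1,s^3\}$.*

*Proof.* For $s\ge1/(10B)$, use $G\le e^{B^2}$. Otherwise, taking a ratio of Gaussian densities gives $G=\mathbb E_{\xi\sim\nu}e^Q$, where

$$Q=\sum_j\Big[\frac{\xi_j^2}2-\frac{(\xi_j-h_j)^2}{2(1-r_j^2)}-\frac12\log(1-r_j^2)\Big].$$

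Uniformly over $\|\xi\|\le B$, Taylor expansion yields

$$e^Q=1+\langle h,\xi\rangle+\tfrac12\big(\langle h,\xi\rangle^2-\|h\|^2\big)+\tfrac12\sum_jr_j^2(1-\xi_j^2)+O(B^3s^3).$$

This is $1+O(Bs)$. If $\nu$ is matched, the three middle terms have mean zero. □

**Setting for Lemmas 3 and 4.** For $V=(v_1,\dots,v_q)\in\mathcal V^q$, let $P_V$ be the law on $\mathbb R^{qk}$ with density

$$\Lambda_V(x)=\Lambda\big((\langle v_j,x^{(j)}\rangle)_{j\le q}\big)$$

relative to the standard Gaussian. This is the law of $q$ blocks formed as in Eq. 2 from $\xi\sim\nu$.

Let $V$ be random. Given $V$, let $X$ have $n$ independent rows $x_1,\dots,x_n\sim P_V$. Write $D(X)$ for the Kullback–Leibler divergence of the law of $X$ from the standard Gaussian, and $D(X|W)$ for its averaged conditional version. Then $I(X;W)=D(X|W)-D(X)$.

A law on $\mathcal V^q$ is *$\ell$-flat* if its density relative to the uniform law is at most $e^\ell$. Fix $\delta\in(0,1/2]$ with $\delta^9k\ge1$.

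**Lemma 3.** *Let the law of $V$ be $3\delta^2k$-flat. There is a quantity $C_1$, bounded by a fixed power of $L$, such that:*

*(a) if $\nu$ is matched and $n\le k/C_1$, then $D(X)\le C\delta^6k$;*

*(b) if $\nu$ is tame and $n=1$, then $D(X)\le C\delta^2$.*

*Proof.* Let $V'$ be an independent copy of $V$. Put $\rho_j=\langle v_j,v_j'\rangle$ and $\bar\rho=\max_j|\rho_j|$. Bounding the divergence by the logarithm of the second moment of the likelihood ratio gives

$$D(X)\le\log\mathbb E_{V,V'}\big(\mathbb E_{P_V}\Lambda_{V'}\big)^n,\qquad\mathbb E_{P_V}\Lambda_{V'}=\mathbb E_{\xi\sim\nu}\,G\big((\rho_j\xi_j)_j,(|\rho_j|)_j\big).\tag{3}$$

By Lemma 2, the last quantity is at most $e^{C\bar\rho^3}$ in case (a) and $e^{C\bar\rho}$ in case (b).

We use two-function hypercontractivity [O'Donnell, 2014]. It states that $\langle\phi,T_\tau\psi\rangle\le\|\phi\|_{1+\tau}\|\psi\|_{1+\tau}$ on the uniform cube, where $T_\tau$ is the noise operator and $0\le\tau\le1$. Let $\phi$ be the density of $v_j$. It has mean $1$ and is at most $e^{3\delta^2k}$, so $\|\phi\|_{1+\tau}\le e^{3\delta^2k\tau}$. For $\lambda\ge0$ and $\tau=\tanh\lambda$,

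$$\mathbb Ee^{\pm\lambda k\rho_j}=(\cosh\lambda)^k\langle\phi,T_\tau\phi(\pm\,\cdot)\rangle\le\exp\big(k\lambda^2/2+6\delta^2k\lambda\big).$$

Thus $U=(\bar\rho-6\delta^2)_+\in[0,1]$ satisfies $\Pr(U\ge u)\le2qe^{-ku^2/2}$ for $u>0$. Integration gives $\mathbb Ee^{kU^2/4}\le1+2q$.

For (a), use $\bar\rho^3\le864\delta^6+4U^2$ in Eq. 3 and choose $C_1$ so that $4Cn\le k/4$. Then $D(X)\le54\delta^6k+\log(1+2q)\le C\delta^6k$.

For (b), use $CU\le C^2/(\delta^2k)+\delta^2kU^2/4$. Jensen's inequality gives $\mathbb Ee^{\delta^2kU^2/4}\le(1+2q)^{\delta^2}$. Since $1/(\delta^2k)\le\delta^2$, the claim follows. □

The block $X$ itself can carry information proportional to $n$ about $V$. The key lemma says that a subquadratic summary of $X$ retains very little of it.

**Lemma 4.** *Let the law of $V$ be $\delta^2k$-flat, let $\nu$ be matched, and let $n\le k/C_1$. Suppose $M$ takes at most $2^S$ values, where $S\le\delta^{12}k^2$, and is independent of $V$ given $X$. Then*

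$$I(V;M)\le C\delta^3k.$$

*Proof.* Put $N=\lceil\delta^3k\rceil$ and $J=\lceil\delta^9k\rceil$. We draw $J$ copies of $V$ from its posterior and show that they are nearly independent. By symmetry, the $S$ bits of $M$ must then be shared among them.

*Step 1: reveal a few coordinates.* Let $\chi_1,\dots,\chi_{qk}$ be the signs of the coordinates of $V$. Let $W$ consist of any fixed list of at most $N$ of them. Call a value of $W$ *good* if its probability is at least $e^{-2\delta^2k}$.

Given a good value, $V$ is $3\delta^2k$-flat. The other values have total probability at most $2^Ne^{-2\delta^2k}\le e^{-\delta^2k}\le1/k$, and given any of them the divergence of $X$ is at most $nB^2$. Lemma 3(a) therefore gives

$$I(X;W)\le D(X|W)\le C\delta^6k.\tag{4}$$

Define $a=\mathbb E[V|W]$, $a_X=\mathbb E[V|X,W]$ and $\Sigma_X=\operatorname{Cov}(V|X,W)$. The divergence of a law on the cube from the uniform law is at least the sum of the divergences of its coordinates. Together with Pinsker's inequality, this gives $\|a\|^2\le6\delta^2$ on good values. Always $\|a\|^2\le q$, so

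$$\mathbb E\|a\|^3\le C\delta^3.\tag{5}$$

Now choose indices $i_1,\dots,i_N$ independently and uniformly, and let $W_\tau=(\chi_{i_1},\dots,\chi_{i_\tau})$. Take $W=W_\tau$ with $\tau$ uniform in $\{0,\dots,N-1\}$. For fixed indices, the chain rule and Eq. 4 give

$$\sum_{\tau<N}I(X;\chi_{i_{\tau+1}}|W_\tau)\le C\delta^6k.$$

Pinsker's inequality gives $\mathbb E(\mathbb E[\chi_i|X,W]-\mathbb E[\chi_i|W])^2\le2I(X;\chi_i|W)$. Averaging over $\tau$ and the indices, we obtain

$$\mathbb E\|a_X-a\|^2\le C\delta^6k/N\le C\delta^3.$$

Next, revealing $\chi_i$ lowers the expected conditional variance of $\chi_{i'}$ by at least $\mathbb E\operatorname{Cov}(\chi_i,\chi_{i'}|X,W_\tau)^2$. This follows from Cauchy–Schwarz and $\operatorname{Var}\chi_i\le1$. The total decrease over $N$ steps is at most $1$. So the same average satisfies $\mathbb E\|\Sigma_X\|_F^2\le q^2/N$.

Since $J/N\le2\delta^6$, we can fix $\tau$ and the indices so that

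$$\mathbb E\Big[\|a_X-a\|^2+\sqrt{qJ}\,\|\Sigma_X\|_F\Big]\le C\delta^3.\tag{6}$$

*Step 2: draw the copies.* Given $(X,W,M)$, draw $V^1,\dots,V^J$ independently from the law of $V$ given $(X,W)$. Each $(V^i,X,W,M)$ has the law of $(V,X,W,M)$. Write $\mathbf V=(V^1,\dots,V^J)$ and

$$\mathsf{TC}=\sum_iH(V^i|W)-H(\mathbf V|W).$$

Subadditivity of entropy gives

$$J\,I(V;M|W)\le I(\mathbf V;M|W)+\mathsf{TC}\le S+\mathsf{TC}.\tag{7}$$

Let $\kappa=\mathbb E_\nu\log\Lambda$, so that $D(X|V)=n\kappa$. The copies are independent given $(X,W)$, and hence

$$\begin{aligned}\mathsf{TC}&=J\,I(V;X|W)-I(\mathbf V;X|W)\\&=Jn\kappa-D(X|\mathbf V,W)-(J-1)D(X|W)\\&\le Jn\kappa-D(X|\mathbf V,W).\end{aligned}\tag{8}$$

*Step 3: bound $D(X|\mathbf V,W)$ from below.* Fix $(\mathbf V,W)$. Let $\Pi_i$ be the block-diagonal orthogonal projection whose $j$-th block projects onto $\operatorname{span}(a_j,v_j^1,\dots,v_j^{i-1})$. For $b\in\mathbb R^{qk}$, write $h_b(x)=(\langle b_j,x^{(j)}\rangle)_{j\le q}$.

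For a standard Gaussian $x$, the conditional mean of $\Lambda_{V^i}(x)$ given $\Pi_ix$ equals $G(h,r)$, with $h=h_{\Pi_iV^i}(x)$ and $r_j=\|(\Pi_iV^i)_j\|$. By Lemma 2, this is at most $e^{\varphi_i(x)}$, where

$$\varphi_i(x)=C\min\Big\{1,\big(\|h_{\Pi_iV^i}(x)\|+\|\Pi_iV^i\|\big)^3\Big\}.$$

The projections are nested. The function $\varphi_i$ depends only on $\Pi_ix$, and $\Lambda_{V^i}$ depends only on $\Pi_{i+1}x$. Conditioning successively for $i=J,\dots,1$ shows that

$$\Psi(x)=\prod_{i=1}^J\Lambda_{V^i}(x)e^{-\varphi_i(x)}$$

has Gaussian mean at most $1$. The Gibbs variational inequality now gives

$$D(X|\mathbf V,W)\ge\mathbb E\sum_{t=1}^n\log\Psi(x_t)=Jn\kappa-\sum_{i,t}\mathbb E\varphi_i(x_t).$$

With Eq. 8, this yields

$$\mathsf{TC}\le\sum_{i,t}\mathbb E\varphi_i(x_t).\tag{9}$$

*Step 4: estimate the sum.* Fix $i$ and write $\Pi_iV^i=a+b$, where $b=\Pi_i(V^i-a)$. Given $X$, $W$ and the earlier copies, $\Pi_i$ is fixed and has rank at most $qJ$, while $V^i$ has mean $a_X$ and covariance $\Sigma_X$. By Eq. 6,

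$$\mathbb E\|b\|^2\le\mathbb E\big[\|a_X-a\|^2+\operatorname{tr}(\Pi_i\Sigma_X)\big]\le C\delta^3.$$

For $\alpha,\beta\ge0$ we have $\min\{1,(\alpha+\beta)^3\}\le8\alpha^3+4\beta^2$. Therefore

$$\sum_t\varphi_i(x_t)\le C\Big(\sum_t\|h_a(x_t)\|^3+n\|a\|^3+\big(\|X\|_{\rm op}^2+n\big)\|b\|^2\Big).$$

Given $V$, the vector $a$ is fixed. Then $\langle a_j,x_t^{(j)}\rangle$ is a term of size at most $B\|a_j\|$ plus a centered Gaussian of variance at most $\|a_j\|^2$. By Eq. 5, the first two terms have expectation at most $C\delta^3k$.

For the last term, Eq. 2 gives $\|X\|_{\rm op}\le B\sqrt n+\|\Gamma\|_{\rm op}$ for an $n\times qk$ standard Gaussian matrix $\Gamma$. We use the bound $\Pr(\|\Gamma\|_{\rm op}>\sqrt n+\sqrt{qk}+u)\le e^{-u^2/2}$ [Davidson and Szarek, 2001]. It gives $\mathbb E(\|X\|_{\rm op}^2-Ck)_+\le C$. Since $\|b\|^2\le4q$, the last term has expectation at most $Ck\,\mathbb E\|b\|^2+C\le C\delta^3k$.

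Thus $\mathsf{TC}\le CJ\delta^3k$ by Eq. 9. Finally, Eq. 7 gives

$$I(V;M)\le H(W)+I(V;M|W)\le N+S/J+C\delta^3k\le C\delta^3k.\qquad\square$$

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let $R\ge1$ be an integer, and put*

$$\Delta=(2R)^{c_0}(1+T/d),\qquad m=\lceil d/\Delta^3\rceil.$$

*If $A_m(y)<R$ and $d\le S\le d^2/\Delta^{12}$, then for every $\gamma\in(0,1/2]$,*

$$\operatorname{Err}_S(y,\gamma)\ge0.49\,\min\Big\{1,\frac1{(3200\,\gamma R)^2}\Big\}.$$

*Proof.* Set

$$L=2R,\qquad\varepsilon=\min\{1,(3200\gamma R)^{-2}\},\qquad k=\Big\lfloor\frac{\varepsilon d}{2L}\Big\rfloor,\qquad\delta=\frac{(d/k)^{1/6}}\Delta.$$

The quantities $C$ do not depend on $c_0$, which we take sufficiently large. Since $\varepsilon\ge(800L)^{-2}$ and $d\ge\Delta^{12}$, we have $d/C\le k\le d$. Hence $1/\Delta\le\delta\le C/\Delta\le1/2$. Also $\delta^{12}k^2=d^2/\Delta^{12}\ge S\ge k$. It follows that $\delta^9k\ge1$ and $\delta^2k\ge8$.

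Steps 1–3 show that every $S$-bit learner has expected error at least $0.498$ on the base distributions, when $v_1,\dots,v_L$ are independent and uniform on $\mathcal V$. For this purpose we may fix the learner's seed.

*Step 1: an observer who knows more than the learner.* Scan the stream, closing an interval as soon as it contains $m$ instances of each class. Since $A_m(y)<R$, this produces at most $R$ intervals, including the remainder. In each interval, some class has at most $m$ instances. Call that class *scarce* and the other *dominant*.

Put $j_0=0$. Choose $j_i\in\{j_{i-1},j_{i-1}+1\}$ to be even if the dominant class of interval $i$ is positive, and odd otherwise. Then $j_i\le R\le L-1$.

Cut each interval into consecutive pieces of at most $\lfloor k/C_1\rfloor$ instances, using at most $C(1+T/d)$ pieces in total. For each interval $i$ in turn, the observer is told:

1. the directions $v_j$ with $j\le j_i$;
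2. all scarce instances of the interval;
3. the learner's state after each piece, in order.

At the end, the observer is told $v_1,\dots,v_{L-1}$.

At any moment, let $V$ be the tuple of undisclosed directions. Let $f$ be its posterior density relative to the uniform law, and put $\mathcal I=\mathbb E_f\log f\ge0$. Before each piece, and once more at the very end, we perform the following *check*.

- If $\mathcal I\ge\delta^2k/8$, stop.
- Otherwise, tell the observer whether $\log f(V)>\delta^2k/2$, and stop if it is.

Since $\mathbb E_f(\log f)_+\le\mathcal I+1$, Markov's inequality shows that the event in the second case has conditional probability at most $1/2$. After a passed check, the posterior density is thus at most $2e^{\delta^2k/2}$, so the posterior is $\delta^2k$-flat. After either kind of stop, the current posterior has $\mathcal I\ge\delta^2k/8$.

*Step 2: the observer rarely stops.* Initially $\mathcal I=0$. By the chain rule, disclosing a direction and removing it from $V$ does not increase $\mathcal I$ in expectation. Any other disclosure increases $\mathcal I$ in expectation by its mutual information with $V$, given the observer's record. There are three cases.

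- A check contributes at most $\log2$.
- A scarce instance contributes at most $B^2$. Its blocks $0,\dots,j_i$ are independent of $V$. Given them, its other blocks follow $P_V$ for a tame $\nu$, by Lemma 1(c).
- The state after a piece contributes at most $C\delta^3k$.

To see the third bound, let $X$ collect the blocks $j>j_i$ of the dominant instances in the piece. By Lemma 1(c) and the parity of $j_i$, its rows are independent draws from $P_V$ for a matched $\nu$. The other blocks of these instances are independent of $(V,X)$. The previous state and the scarce instances are already in the record. So the new state is independent of $V$ given $X$, and Lemma 4 applies.

Let $\mathcal I_{\rm end}$ be the value when the process stops or finishes. Using $m\le2\delta^3d$ and $k\le d$,

$$\mathbb E\,\mathcal I_{\rm end}\le RmB^2+C(1+T/d)\delta^3k\le C(1+T/d)\delta^3d.$$

By Markov's inequality and $k\ge d/C$,

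$$\Pr(\text{stop})\le\frac{8\,\mathbb E\,\mathcal I_{\rm end}}{\delta^2k}\le C\delta(1+T/d)\le CL^{-c_0}\le0.001.$$

*Step 3: the classes are still indistinguishable.* Fix a record on which the process did not stop. It determines the learner's classifier and $v_1,\dots,v_{L-1}$. The posterior of $v_L$ is $\delta^2k$-flat. Let $\bar P_\pm$ be the law of a fresh instance of class $\pm1$ given this record.

Condition the fresh instance on the likely value of $\zeta$ from Lemma 1(b). Its blocks $0,\dots,L-1$ then have the same law for both classes, and they are independent of block $L$. By Lemma 3(b) and Pinsker's inequality, block $L$ is within total variation distance $C\delta$ of $N(0,I_k)$ for either class. Hence

$$\operatorname{TV}(\bar P_+,\bar P_-)\le0.0012+C\delta\le0.002.$$

The conditional expected error of any classifier is at least $(1-\operatorname{TV})/2\ge0.499$. The unconditional expected error is at least $0.999\cdot0.499\ge0.498$.

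*Step 4: enforce Assumption 2.* In Eq. 2, condition the Gaussian vector $(g_1,\dots,g_L)$ on having squared norm at most $3Lk$. It keeps mean zero and covariance at most $I$, so Lemma 1(a) still holds. Now $\|x\|^2\le B^2+3Lk\le4Lk\le2\varepsilon d$.

By the chi-squared tail bound, this conditioning changes the joint law of the stream and a test instance by at most $(T+1)e^{-0.4Lk}$ in total variation. That is below $0.001$, because $T\le d^2$, $k\ge\sqrt d$ and $d\ge2^{12c_0}$. So the expected error remains at least $0.49$.

Embed these instances in the first $d-1$ coordinates of $\mathbb R^d$. Define $P_\pm$ to output $x/\sqrt{2\varepsilon}$ with probability $\varepsilon$, and the basis vector $\pm e_d$ otherwise. Both laws have squared norm at most $d$ and second moment at most $I$. If $w$ is the unit separator from Lemma 1(a), then $(w+e_d)/\sqrt2$ has margin at least

$$\min\Big\{\frac1{3200R\sqrt\varepsilon},\frac1{\sqrt2}\Big\}\ge\gamma.$$

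Thus Assumption 2 holds.

An $S$-bit learner for $P_\pm$ gives an $S$-bit learner for the conditioned base distributions: rescale each instance, and use the seed to replace it by $\pm e_d$ with probability $1-\varepsilon$. The error under $P_\pm$ is at least $\varepsilon$ times the error of this derived learner. Its average over the directions is therefore at least $0.49\varepsilon$, and some fixed choice of directions attains this value. □

**Remarks.** The proof never restricts the form of the classifier. Step 3 shows that, given everything the learner remembers, a fresh positive instance and a fresh negative instance have almost the same law. The G-mean is at most the balanced accuracy, so its expectation on the hard distributions is at most $0.51$ whenever $R\le1/(3200\gamma)$.

## 4 Consequences

This section combines the two theorems and states their range.

### 4.1 The Minimax Rate

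**Corollary 1.** *Let $y$ consist of $K\ge2$ alternating single-class bursts, each of length at least $Kd$. The lengths may be unequal. For a sufficiently large absolute constant $c_1$ and every $S$ with*

$$c_1\,dK\log(dK)\le S\le\frac{d^2}{(2K)^{12c_0}(1+T/d)^{12}},$$

*we have $\operatorname{Err}_S(y,\gamma)=\Theta(\min\{1,(\gamma K)^{-2}\})$ for all $\gamma\in(0,1/2]$, with absolute implied constants.*

*Proof.* Pairing consecutive bursts shows that Theorem 1 applies with $R=\lfloor K/2\rfloor$. An interval containing both classes contains a boundary between bursts. So $A_m(y)<K$ for all $m\ge1$, and Theorem 2 applies with $R=K$. □

If $T\le d^{1+\alpha}$, then $K\le d^{\alpha/2}$, and the memory range extends to $d^{2-O(\alpha)}$. If $K$ and $T/d$ are fixed, it extends to a constant multiple of $d^2$.

### 4.2 The Value of a Buffer and of Mixing

Take $R=\lceil80/\gamma\rceil$, and suppose each class has at least $dR^2$ instances.

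- If the classes are interleaved so that $A_{dR}(y)\ge R$, Algorithm 1 reaches $1\%$ error with no buffer.
- In any order, a learner can store $dR^2$ instances of each class and replay them alternately to Algorithm 1. For fixed $\gamma$, this reaches $1\%$ error with $O(d^2\log d)$ bits.
- If the same instances arrive in at most $1/(3200\gamma)$ bursts, with $\gamma$ and $T/d$ fixed, every learner with $o(d^2)$ bits has worst-case error at least $49\%$ for large $d$.

In this regime, the quadratic memory threshold is correct up to a logarithmic factor. The last statement also survives the insertion of $o(d)$ instances of the opposite class into each burst, since Theorem 2 counts only alternations of size $m=\Omega(d)$.

### 4.3 Scope

The hypotheses of Theorem 2 force $T\le d^{13/12}$, so it makes no claim about longer streams. The exponent $12$ and the numerical constants are not optimized. For general label sequences, the two theorems count alternations at the different sizes $dR$ and $d/\Delta^3$. They match when these counts are comparable, as in Corollary 1.

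## 5 Conclusion

This paper asked when gradient harmonization, or any other method, can replace a data buffer. For separable streams of $K$ long bursts, in the range of Corollary 1, the minimax balanced error is $\Theta(\min\{1,(\gamma K)^{-2}\})$. Harmonized gradients with momentum attain this rate without parameters or stored instances. No other update rule, ensemble or nonlinear classifier improves it without nearly quadratic memory. The rate for much longer streams, and for many classes, is left open.
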